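\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Hn}{\mathcal{H}_{0}}

\begin{document}

\title{An Elementary Proof of the Phase Transition for the False Discovery Rate in Large Scale $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the Benjamini--Hochberg (B-H) method is applied to $m$ independent $t$ statistics, each based on $n$ observations, and that the p-values are read from the $N(0,1)$ or $t_{n-1}$ table. Liu and Shao determined the asymptotic false discovery rate (FDR) under bounded fourth moments and $\log m=o(n^{1/2})$. They found that skewness destroys FDR control once $\log m$ reaches the order $n^{1/3}$. Their argument imports a refined self-normalized moderate deviation theorem and builds on it a ratio limit theorem over a continuum of thresholds. We give a short, self-contained proof under the same assumptions. The ratio limit theorem is replaced by a geometric series indexed by the number of rejections. The moderate deviation estimate is derived directly from Taylor's formula, Markov's inequality and the classical Berry--Esseen inequality. The argument also yields the best constant in the lower bound for the FDR at the transition.
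\end{abstract}

\section{Introduction}

Let $(X_{k1},\ldots,X_{km})$, $1\le k\le n$, be independent copies of a vector $(X_1,\ldots,X_m)$ whose coordinates have means $\mu_i$ and variances $\sigma_i^2>0$. The hypotheses $H_{0i}:\mu_i=0$ are tested against two-sided alternatives with the statistics
\[
T_i=\frac{\sqrt n\,\bar X_i}{\hat s_i},\qquad
\bar X_i=\frac1n\sum_{k=1}^nX_{ki},\qquad
\hat s_i^2=\frac1{n-1}\sum_{k=1}^n(X_{ki}-\bar X_i)^2 .
\]
We read $0/0$ as $0$, and any other ratio with zero denominator as $\pm\infty$. Given a level $\alpha\in(0,1)$ and ordered p-values $p_{(1)}\le\cdots\le p_{(m)}$, the method of Benjamini and Hochberg (1995) rejects the hypotheses with the $R$ smallest p-values, where
\[
R=\max\{0\le k\le m:\ p_{(k)}\le\alpha k/m\},\qquad p_{(0)}=0 .
\]
If $V$ of the rejected hypotheses are true, the false discovery proportion is $\FDP=V/(R\vee1)$, and $\FDR=\ep[\FDP]$.

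For non-Gaussian data the p-values can only be approximated, and the approximation is used at levels as small as $\alpha/m$. Fan, Hall and Yao (2007) showed that normal and Student calibrations preserve the family-wise error rate when $\log m=o(n^{1/3})$. Liu and Shao (2014) treated the FDR in the larger range $\log m=o(n^{1/2})$. Their main theorem says that the nominal FDR is multiplied by a factor determined by the null skewnesses. A phase transition at $\log m\asymp n^{1/3}$ follows.

Their proof has two layers. The first is a skewness-corrected approximation of $\pr(|T_i|\ge t)$ for $t=o(n^{1/4})$, which they quote from Wang (2005). The second is a law of large numbers for the number of null statistics beyond $t$, in ratio form and uniformly in $t$. It is obtained from variance bounds on a specially tuned stretched-exponential grid, followed by interpolation. In this paper we simplify both layers.

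For the second layer, no auxiliary grid is needed. The B-H method can stop only at one of the levels $\alpha k/m$, and at the $k$th level the null count has mean at least a constant times $k$. Its deviation probabilities are therefore bounded by a geometric sequence in $k$, and summing them proves the theorem. Replacing the null count by its mean is a standard plan, followed by Storey, Taylor and Siegmund (2004) as well as by Liu and Shao. For classical ratio laws of this kind, see Wellner (1978).

The first layer holds most of the difficulty, and we prove it in full. Sharper versions, with error rates, are due to Wang (2005, 2011), Sang and Ge (2013) and Gao, Shao and Shi (2022). The devices we use come from this literature. Exponential tilting goes back to Cram\'er. Linearizing the self-normalized event, confining the normalizer to a narrow window, and truncating when it is large are ideas of Shao (1999) and Jing, Shao and Wang (2003). Decompositions close to ours appear in Sang and Ge (2013, Proposition 2.2) and Shao and Zhou (2016, Section 5).

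Our observation is that the crudest form of these devices already reaches $t=o(n^{1/4})$. In this range skewness changes each exponent by only $o(t)$, whereas a rescaled normalizer that leaves a window of fixed radius $\delta$ pays a constant times $\delta t$. Neither the tilt nor the window has to be adapted to the skewness, and inside the window the nonlinear part of the statistic is at most the constant $\delta^2/2$. Thus there is no saddle-point equation to solve, no deletion of large observations one at a time, and no need for a randomized concentration inequality or a Berry--Esseen bound for nonlinear statistics.

Section 2 states the theorem and the phase transition, and Section 3 proves them. The separate results of Liu and Shao on the bootstrap and on dependent coordinates are not considered here.

\section{Main results}

Let $\Hn=\{i:\mu_i=0\}$, $m_0=|\Hn|$, $m_1=m-m_0$ and $\pi_0=m_0/m$. As in Liu and Shao (2014), $m_1\le\gamma m$ for a fixed $\gamma<1$. Limits are taken as $n,m\to\infty$, and all distributions may vary with $(n,m)$. Put $Y_i=(X_i-\mu_i)/\sigma_i$, $\rho_i=\ep Y_i^3$ and
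\begin{equation}\label{K}
K(t)=\frac1{m_0}\sum_{i\in\Hn}\cosh\Big(\frac{\rho_it^3}{3\sqrt n}\Big),\qquad t\ge0 .
\end{equation}
This function is nondecreasing and at least $1$.

Let $\Phi$ and $\Psi$ be the $N(0,1)$ and $t_{n-1}$ distribution functions. We handle the two calibrations together: $G$ denotes either $2-2\Phi$ or $2-2\Psi$, and the p-values are $G(|T_i|)$. Define
\[
t_k=G^{-1}(\alpha k/m)\quad(1\le k\le m),\qquad \hat t=t_{R\vee1},\qquad \hat\kappa=K(\hat t).
\]
Thus $\hat t$ is the critical value of the procedure. Its definition on $\{R=0\}$ is immaterial, since this event will have vanishing probability.

\begin{theorem}[Liu and Shao]\label{th}
Let $X_1,\ldots,X_m$ be independent, with $\max_i\ep Y_i^4\le b_0$ for a constant $b_0$. If $\log m=o(n^{1/2})$ and
\begin{equation}\label{signal}
\mathrm{Card}\big\{i:\ |\mu_i/\sigma_i|\ge4\sqrt{(\log m)/n}\big\}\to\infty,
\end{equation}
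then, for either calibration,
\[
\frac{\FDR}{\alpha\pi_0\kappa}\to1,\qquad\text{where}\quad
\kappa=\ep\big[\hat\kappa\, I\{\hat\kappa\le2(\alpha-\alpha\gamma)^{-1}\}\big].
\]
Moreover, $1+o(1)\le\kappa\le(\alpha\pi_0)^{-1}+o(1)$.
\end{theorem}

The phase transition is governed by $\tau=\liminf m_0^{-1}\sum_{i\in\Hn}|\rho_i|$.

\begin{corollary}\label{co}
In the setting of Theorem \ref{th}, the following hold for either calibration.
\begin{itemize}
\item[(i).] If $\log m=o(n^{1/3})$, then $\FDR/(\alpha\pi_0)\to1$.
\item[(ii).] If $\tau>0$, $m_1=m^{o(1)}$ and $\log m\ge c_0n^{1/3}$ with $c_0>0$, then
\[
\liminf\FDR\ \ge\ \beta:=\min\big\{1,\ \alpha\cosh\big(\tau(2c_0)^{3/2}/3\big)\big\}>\alpha .
\]
If also $\log m\sim c_0n^{1/3}$ and $|\rho_i|=\tau$ for all $i\in\Hn$, then $\FDR\to\beta$.
\item[(iii).] If $\tau>0$, $m_1=m^{o(1)}$ and $(\log m)/n^{1/3}\to\infty$, then $\FDR\to1$.
\end{itemize}
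\end{corollary}

This contains Corollary 2.1 of Liu and Shao. There $\beta$ is unspecified, and (ii) and (iii) assume $m_1=\exp(o(n^{1/3}))$, which in those cases implies $m_1=m^{o(1)}$.

\medskip
\noindent{\bf Remark.} In the statement of Theorem 2.1 in arXiv:1310.4371, the denominator $3$ of (\ref{K}) is missing, although it is present in the proof given there. This is a misprint. We check at the end of Section 3.1 that the statement is false without it.

\section{Proof of Main Results}

We use two textbook inequalities.
\begin{itemize}
\item \emph{Chernoff's inequality.} A sum $B$ of independent indicators with $\ep B=\lambda$ satisfies $\pr(|B-\lambda|\ge\varepsilon\lambda)\le2e^{-\varepsilon^2\lambda/3}$ for $0<\varepsilon<1$.
\item \emph{The Berry--Esseen inequality.} The distribution function of a sum of $n$ independent copies of $w$ differs from the normal one with the same mean and variance by at most $3\,\ep|w-\ep w|^3/\{\sqrt n\,(\Var\, w)^{3/2}\}$.
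\end{itemize}
The following tail estimate is proved in Section 3.2.

\begin{lemma}\label{le}
Let $T$ be the $t$ statistic of i.i.d.\ variables $\xi_1,\ldots,\xi_n$, whose law may depend on $n$, with $\ep\xi_1=0$, $\ep\xi_1^2=1$, $\ep\xi_1^3=\rho$ and $\ep\xi_1^4\le b_0$. For every sequence $0<t=o(n^{1/4})$,
\begin{equation}\label{tail}
\pr(T\ge t)\sim\{1-\Phi(t)\}\exp\Big(-\frac{\rho t^3}{3\sqrt n}\Big).
\end{equation}
\end{lemma}

Since the sequences of laws and of thresholds are arbitrary, (\ref{tail}) holds uniformly over all such laws and over $0<t\le2\sqrt{\log m}$. Gaussian $\xi_j$ give $1-\Psi(t)\sim1-\Phi(t)$ in this range. Applying the lemma to $Y_i$ and to $-Y_i$, we get for both choices of $G$
\begin{equation}\label{two}
\pr(|T_i|\ge t)\sim G(t)\cosh\Big(\frac{\rho_it^3}{3\sqrt n}\Big),
\end{equation}
uniformly in $i\in\Hn$ and $0<t\le2\sqrt{\log m}$. For both choices we also have
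\begin{equation}\label{quant}
G(a\sqrt{\log m})=m^{-a^2/2+o(1)}\quad(0<a\le2),\qquad\text{and hence}\quad t_1\sim\sqrt{2\log m}.
\end{equation}
In particular, $0<t_k\le t_1\le2\sqrt{\log m}$ for all $k$ once $n$ and $m$ are large.

\subsection{Proof of Theorem \ref{th} and Corollary \ref{co}}

We first show that $R\to\infty$ in probability. By Chebyshev's inequality, for each $i$ the bounds
\[
\sqrt n\,|\bar X_i-\mu_i|\le\sigma_i\sqrt{\log m},\qquad
\hat s_i^2\le\frac1{n-1}\sum_{k=1}^n(X_{ki}-\mu_i)^2\le\frac94\sigma_i^2
\]
hold with probability $1-O(1/\log m+1/n)$. For an index counted in (\ref{signal}), they give $|T_i|\ge2\sqrt{\log m}\ge t_1$, so $H_{0i}$ is rejected. A union bound over $L$ such indices shows that $\pr(R<L)\to0$ for every fixed $L$.

Now let $V_k=\sum_{i\in\Hn}I\{|T_i|\ge t_k\}$ and $\lambda_k=\ep V_k$. By (\ref{two}), uniformly in $1\le k\le m$,
\begin{equation}\label{mean}
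\lambda_k\sim\alpha\pi_0\,kK(t_k).
\end{equation}
So eventually $\lambda_k\ge\theta k$ for all $k$, where $\theta=\alpha(1-\gamma)/2$. Chernoff's inequality gives
\[
\pr\big(R=0\ \text{ or }\ |V_R/\lambda_R-1|\ge\varepsilon\big)\le\pr(R<L)+2\sum_{k\ge L}e^{-\varepsilon^2\theta k/3}.
\]
The right side vanishes when $n,m\to\infty$ and then $L\to\infty$. On $\{R\ge1\}$ the method rejects exactly when $|T_i|\ge t_R$, so $\FDP=V_R/R$. By (\ref{mean}), $\FDP/(\alpha\pi_0\hat\kappa)\to1$ in probability. As $\FDP\le1$, it follows that
\begin{equation}\label{fdp}
\alpha\pi_0\hat\kappa=\FDP+o_{\pr}(1).
\end{equation}

Let $J$ be the indicator in the definition of $\kappa$. If $J=0$, then $\alpha\pi_0\hat\kappa>2$, so (\ref{fdp}) gives $\pr(J=1)\to1$. Therefore $\alpha\pi_0\hat\kappa J-\FDP$ tends to zero in probability. It is also bounded, and taking expectations yields
\[
\alpha\pi_0\kappa=\FDR+o(1).
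\]
Since $\kappa\ge\pr(J=1)\to1$, $\pi_0\ge1-\gamma$ and $\FDR\le1$, all assertions of Theorem \ref{th} follow.\qed

\medskip
We turn to the corollary. In case (i), $|\rho_i|\le b_0^{3/4}$ gives $1\le\hat\kappa\le K(2\sqrt{\log m})\to1$, so $\kappa\to1$.

For (ii), note that $\pi_0\to1$, and fix $0<a<\sqrt2$. If $\hat t<a\sqrt{\log m}$, then (\ref{quant}) gives $R\ge m^{1-a^2/2+o(1)}$, so that
\begin{equation}\label{many}
\FDP\ge1-m_1/R\ge1-o(1).
\end{equation}
Otherwise, Jensen's inequality gives $\hat\kappa\ge\cosh(\tau a^3c_0^{3/2}/3)-o(1)$. In view of (\ref{fdp}), the two cases together show that
\[
\liminf\FDR\ge\min\{1,\ \alpha\cosh(\tau a^3c_0^{3/2}/3)\}.
\]
Letting $a\uparrow\sqrt2$ gives the bound $\beta$. Under the additional assumptions in (ii), $\hat\kappa\le K(t_1)\to\cosh(z/3)$ with $z=\tau(2c_0)^{3/2}$, so $\limsup\FDR\le\beta$. Finally, (iii) follows from (ii) because $c_0$ can be taken arbitrarily large.\qed

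\medskip
To justify the Remark, consider the equality case of (ii), with $c_0$ so small that $\alpha\cosh z<1$. Then $\FDP\le\alpha\cosh(z/3)+o_{\pr}(1)$, so (\ref{quant}) and (\ref{many}) force $\hat t/\sqrt{2\log m}\to1$ in probability. Without the denominator $3$, the theorem would assert that $\FDR\to\alpha\cosh z$. The true limit is $\alpha\cosh(z/3)$.

\subsection{Proof of Lemma \ref{le}}

By passing to subsequences, we may assume that $t$ is bounded or that $t\to\infty$. In the first case it suffices that $T$ converges in law to $N(0,1)$. This follows from the Berry--Esseen inequality for the sample mean and Chebyshev's inequality for the sample variance. So let $t\to\infty$, and put
\[
x=t\sqrt{\frac n{n-1+t^2}},\quad h=\frac x{\sqrt n},\quad y_j=h\xi_j,\quad
S=\sum_{j=1}^ny_j,\quad v=\Big(\sum_{j=1}^ny_j^2\Big)^{1/2}.
\]
We have $T=S\sqrt{n-1}/\sqrt{nv^2-S^2}$, which gives the familiar identity $\{T\ge t\}=\{S\ge xv,\ v>0\}$ (Efron, 1969). The assumption $t=o(n^{1/4})$ implies
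\[
x^2-t^2\to0,\qquad nh^2=x^2,\qquad nh^3=o(x),\qquad nh^4\to0 .
\]
By Mills' ratio, (\ref{tail}) is thus equivalent to
\begin{equation}\label{goal}
\pr(T\ge t)\sim\frac q{x\sqrt{2\pi}},\qquad
q:=\exp\Big(-\frac{x^2}2-\frac{\rho nh^3}3\Big)=e^{-x^2/2+o(x)} .
\end{equation}

The fourth derivative of $y\mapsto e^{y-cy^2}$ is bounded on the whole line, uniformly in $c\in[1/6,2]$. Hence, for all real $y$,
\[
e^{y-cy^2}=1+y+(\tfrac12-c)y^2+(\tfrac16-c)y^3+O(y^4).
\]
Put $y=y_1$, take expectations and raise to the $n$th power. Uniformly in $c\in[1/6,2]$,
\begin{equation}\label{mgf}
\ep e^{S-cv^2}=\exp\big\{(\tfrac12-c)x^2+(\tfrac16-c)\rho nh^3+o(1)\big\}.
\end{equation}
We compare $S-xv$ with a shifted sum of i.i.d.\ variables, namely
\begin{equation}\label{U}
U=S-xv-\frac{(v-x)^2}2=\sum_{j=1}^nw_j-\frac{x^2}2,\qquad w_j=y_j-\frac{y_j^2}2 .
\end{equation}

\medskip
\noindent{\bf Step 1: the tail of $U$.} By (\ref{mgf}), $\ep e^U\sim q$. Define a probability measure by $d\Q=e^Ud\pr/\ep e^U$. Under $\Q$ the $w_j$ are still i.i.d. With $w=y-y^2/2$, Taylor's formula gives, again for all real $y$,
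\[
e^w=1+y+O(|y|^3),\quad we^w=y+\tfrac12y^2+O(|y|^3),\quad w^2e^w=y^2+O(|y|^3).
\]
Also $|w|^3e^w=O(|y|^3)$, because $|1-y/2|^3e^w$ is bounded. Therefore
\[
\ep_{\Q}w_1=\tfrac12h^2+O(h^3),\qquad \Var_{\Q}w_1=h^2+O(h^3),\qquad \ep_{\Q}|w_1|^3=O(h^3).
\]
So under $\Q$ the variable $U$ has mean $o(x)$ and variance $x^2(1+o(1))$. Let $\varphi_n$ be the normal density with this mean and variance. The functions $x\varphi_n$ are uniformly bounded and tend pointwise to $1/\sqrt{2\pi}$. The Berry--Esseen error for $U$ is $O(n^{-1/2})=o(1/x)$, and $u\mapsto e^{-u}I\{u\ge-s\}$ has total variation $2e^s$. Integration by parts and dominated convergence give, for each fixed $s\ge0$,
\begin{equation}\label{main}
\begin{split}
\pr(U\ge-s)&=\ep e^U\cdot\ep_{\Q}\big[e^{-U}I\{U\ge-s\}\big]\\
&=\ep e^U\Big\{\int_{-s}^\infty e^{-u}\varphi_n(u)\,du+o(1/x)\Big\}\sim\frac{e^sq}{x\sqrt{2\pi}} .
\end{split}
\end{equation}

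\medskip
\noindent{\bf Step 2: $|v-x|\ge\delta$ and $v\le4x$.} Fix $\delta>0$. Let $[a,b]$ be either $[0,x-\delta]$ or $[x+\delta,4x]$, and set $c=x/(a+b)$. For large $x$ we have $c\in[1/6,2]$ and $c(x-a)(x-b)\ge\delta x/2$. If $v\in[a,b]$, then $(v-a)(v-b)\le0$, that is, $xv\ge cv^2+cab$. By Markov's inequality and (\ref{mgf}),
\begin{equation}\label{chord}
\begin{split}
\pr(S\ge xv,\ a\le v\le b)&\le e^{-cab}\,\ep e^{S-cv^2}\\
&=\exp\{-x^2/2-c(x-a)(x-b)+o(x)\}\\
&\le q\,e^{-\delta x/2+o(x)}=o(q/x).
\end{split}
\end{equation}

\medskip
\noindent{\bf Step 3: $v>4x$.} Let $N=\sum_jI\{y_j>1\}$ and $S'=\sum_jy_jI\{y_j\le1\}$. The Cauchy--Schwarz inequality gives $S\le S'+v\sqrt N$. So if $S\ge xv$ and $v>4x$, then $4N\ge x^2$ or $S'\ge xv/2\ge2x^2$. Since $\pr(y_1>1)\le b_0h^4$, and $e^{yI\{y\le1\}}\le1+y+y^2$ for all $y$, we have
\[
\ep e^{4N}\le(1+e^4b_0h^4)^n\to1,\qquad \ep e^{S'}\le(1+h^2)^n\le e^{x^2}.
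\]
Markov's inequality now yields
\begin{equation}\label{large}
\pr(S\ge xv,\ v>4x)=O(e^{-x^2})=o(q/x).
\end{equation}

\medskip
It remains to combine the three steps. By (\ref{U}), $U\ge0$ implies $S\ge xv$ and $v>0$. Conversely, $S\ge xv$ and $|v-x|\le\delta$ imply $U\ge-\delta^2/2$. Hence (\ref{chord}) and (\ref{large}) give
\[
\pr(U\ge0)\le\pr(T\ge t)\le\pr(U\ge-\delta^2/2)+o(q/x).
\]
Apply (\ref{main}) to both sides and let $\delta\downarrow0$. This proves (\ref{goal}).\qed

\end{document}
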